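# A Note on the Limits of Gain Elimination in Minimax Inverse Generalized Minimum Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax inverse generalized minimum cost flow problem is a minimum ratio problem over the circuits of a residual graph. Ohta and Shigeno showed that the gains can be eliminated, without enlarging the graph, when there is no flow-generating cycle. We show in two ways that one such cycle is enough to prevent this.

First, we construct $n$-vertex residual graphs, with one flow-generating cycle and gains of $O(\log n)$ bits, for which every reduction to a graph without gains that is linear in the costs has size $2^{\Omega(n^{1/3})}$. Second, when the costs move along a line, the optimal value has $n^{\Theta(\log^2 n)}$ linear pieces in the worst case, against $n^{\Theta(\log n)}$ without flow-generating cycles. For the weighted problem with $k$ weight classes, $2\le k\le\sqrt n$, the worst-case numbers of circuits needed to cover all weights are $n^{\Theta(k\log^2 n)}$ and $n^{\Theta(k\log n)}$, respectively.

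**Keywords:** inverse optimization, generalized networks, parametric complexity, lower bounds

## 1 Introduction

A minimax inverse problem asks how a given feasible solution can be made optimal while the largest change of a cost is kept as small as possible. Ahuja and Orlin [1] reduced this problem for minimum cost flows to a minimum mean cycle problem, and its weighted version to a minimum cost-to-weight ratio cycle problem. Ohta and Shigeno [12] extended both reductions to generalized flows, where cycles are replaced by circuits. They also showed that, if the residual graph has no flow-generating cycle, a relabeling leads back to an ordinary ratio cycle problem, and this gives their fastest algorithms. This paper asks how far that relabeling can be extended, and how many circuits their formula for the optimal value needs.

We use the model of [12]. Let $G=(V,E)$ be a symmetric directed graph with $n$ vertices and without loops or multiple edges. Each edge has a capacity, a cost $c$ and a gain $\gamma>0$, where $\gamma(v,w)=1/\gamma(w,v)$ and $c(v,w)=-c(w,v)/\gamma(w,v)$. A generalized flow $f^0$ is given, and its unsaturated edges form the residual graph $G_{f^0}=(V,E_{f^0})$. For positive weights $\omega$, problem wMIGCF asks for an antisymmetric cost $d$ that makes $f^0$ optimal and minimizes
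$$\max\{(d(e)-c(e))/\omega(e)\mid e\in E\}.$$
Thus $\omega$ is the reciprocal of the weight $\tau$ of [12]. We write $\mathrm{val}(\omega)$ for the optimal value. The case $\omega=1$ is called MIGCF. For rational data, $B$ bounds the numerators and denominators of the costs and gains.

A *linear reduction* of $G_{f^0}$ consists of a directed graph $G'$ without gains and a linear map $c\mapsto c'$ from costs on $E_{f^0}$ to costs on $G'$. We require, for every $c$, that $G_{f^0}$ has a negative circuit if and only if $G'$ has a negative cycle. The graph and the map may depend on the gains in any way. The *size* is the number of vertices and edges of $G'$. The relabeling of [12] is a linear reduction. Since linearity allows us to apply it to $c-\xi\omega$ for all $\xi$, it preserves the ratio problem as well.

Our first result is that a linear reduction can require size $2^{\Omega(n^{1/3})}$ when there is just one flow-generating cycle (Theorem 6).

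For the second result, divide $E$ into classes $E_1,\dots,E_k$, and let $\omega$ take a common value $\omega_i$ on $E_i$. Let $\nu$ be the least number of circuits that include a minimum ratio circuit for every such $\omega$ with $\mathrm{val}(\omega)>0$. For $2\le k\le\sqrt n$, the worst case is as follows.

| Residual graph | Largest $\nu$ |
|---|---|
| all gains equal to one | at most $(n+1)^k$ |
| no flow-generating cycle | $n^{\Theta(k\log n)}$ |
| one flow-generating cycle, or arbitrarily many | $n^{\Theta(k\log^2 n)}$ |

The first row is immediate: among cycles with the same number of edges in each class, only a cheapest one is needed. The other rows are Theorem 12, and the lower bounds use data of polynomial bit length. As a consequence, the optimal value of MIGCF has $n^{\Theta(\log^2 n)}$ pieces in the worst case under a single cost parameter (Corollary 13). These results concern reductions and value functions. They do not bound the time needed for one fixed instance.

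The closest earlier work is on parametric shortest paths. Gusfield [8] and Carstensen [2] showed that one parameter gives $n^{\Theta(\log n)}$ pieces; see also Mulmuley and Shah [10]. Gajjar and Radhakrishnan [6] proved the upper bound $n^{O(\log^2 n)}$ for linear forms in three parameters. As we recall it, the preprint [3] proves $n^{O(k\log n)}$ for $k$ parameters. Nishida [11] gives an algorithm for parametric minimum mean cycles. None of these papers involves gains, and the middle row of the table is an adaptation of the shortest path results.

With gains, Lueker, Megiddo and Ramachandran [9] bounded the two-variable projections of systems with two variables per inequality by $n^{O(\log n)}$. Foschini, Hershberger and Suri [5] obtained the order $n^{\Theta(\log n)}$ for time-dependent shortest paths. We know of no published lower bound beyond $n^{\Omega(\log n)}$ for minimum mean circuits with one parameter. Fiorini and Pashkovich [4] proved exponential lower bounds for representing matching and traveling salesman polytopes by uncapacitated flows. Theorem 6 is a bound of this kind for generalized flows.

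Section 2 collects the facts we use. Section 3 treats linear reductions. Sections 4 and 5 prove the upper and lower bounds on $\nu$.

## 2 Preliminaries

This section fixes notation and recalls two results of [12]. Logarithms are to the base two.

For $h:E_{f^0}\to\mathbb R$, put
$$\partial h(v)=\sum_{(v,w)\in E_{f^0}}h(v,w)-\sum_{(w,v)\in E_{f^0}}\gamma(w,v)h(w,v).$$
A *circulation* is a vector $g\ge0$ with $\partial g=0$. We write $c(g)=\sum_e c(e)g(e)$, and likewise $\omega(g)$. A *circuit* is a circulation that spans an extreme ray of the cone of circulations. Thus we record only the positive part of the antisymmetric flows of [12].

The gain $\gamma(P)$ of a walk $P=(e_1,\dots,e_l)$ is the product of its edge gains. We define
$$c(P)=\sum_i c(e_i)\prod_{j<i}\gamma(e_j),\qquad \varphi_P(x)=c(P)+\gamma(P)x .$$
The function $\varphi_P$ is increasing, and $\varphi_{PQ}=\varphi_P\circ\varphi_Q$ for a concatenation $PQ$.

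A cycle is *flow-generating*, *unit-gain* or *flow-absorbing* according as its gain is above, equal to or below one. By flow decomposition [7], a circuit is carried by a unit-gain cycle or by a *bicycle*. A bicycle consists of a flow-generating cycle $C_1$ through a vertex $u$, a possibly empty simple $u$-$v$ path $P$, and a flow-absorbing cycle $C_2$ through $v$. Up to a positive factor, its circuit sends the amounts
$$\frac1{\gamma(C_1)-1},\qquad 1,\qquad \frac{\gamma(P)}{1-\gamma(C_2)}\tag{1}$$
into $C_1$, $P$ and $C_2$.

By Farkas' lemma, no circuit is negative if and only if some $y:V\to\mathbb R$ satisfies $y(v)\le c(v,w)+\gamma(v,w)y(w)$ on every residual edge. Such a $y$ satisfies
$$y(u)\le\varphi_P(y(v))\quad\text{for every $u$-$v$ walk }P.\tag{2}$$

**Theorem 1** ([12, Theorem 7]) *The value $\mathrm{val}(\omega)$ is the maximum of zero and the numbers $-c(g)/\omega(g)$ for the circuits $g$ of $G_{f^0}$.* □

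**Lemma 2** ([12, Lemma 10]) *If $G_{f^0}$ has no flow-generating cycle, then there is a labeling $\mu>0$, independent of $c$, with the following property. The residual edges with $\gamma(v,w)\mu(v)=\mu(w)$, with costs $c'(v,w)=\mu(v)c(v,w)$, form a linear reduction.* □

For an instance with $k$ classes, put $g(E_i)=\sum_{e\in E_i\cap E_{f^0}}g(e)$ and
$$\Lambda=\Big\{\lambda\in\mathbb R_+^k \;\Big|\; c(g)+\sum_i\lambda_i\, g(E_i)\ge0\text{ for all circuits }g\Big\}.\tag{3}$$
By Theorem 1, $\mathrm{val}(\omega)=\min\{\theta\ge0\mid\theta\omega\in\Lambda\}$. Thus $\Lambda$ describes the trade-off among the cost increases allowed in the different classes.

**Lemma 3** *The number $\nu$ is the least number of circuits needed in (3). It equals the number of facets of $\Lambda$ that lie in no coordinate hyperplane.*

**Proof.** A family of circuits defines a polyhedron $\Lambda'\supseteq\Lambda$ as in (3). The family gives the correct value for every $\omega>0$ exactly when $\Lambda'$ and $\Lambda$ have the same positive points. Both polyhedra are nonempty and closed under increasing a coordinate. Hence each is full-dimensional and is the closure of its positive points, so the condition means $\Lambda'=\Lambda$. Finally, a minimal description of a full-dimensional polyhedron has one inequality for each facet. □

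Our examples start from an acyclic network with a source and a sink. Its *closure* has in addition a loop of gain $2$ at the source and a loop of gain $1/2$ at the sink. The closure has exactly one flow-generating cycle. Its circuits are the positive multiples of the vectors $g_P$, for source-sink paths $P$, where $g_P$ sends one unit into the first loop, one unit into $P$, and $2\gamma(P)$ units into the second loop.

Any network becomes a residual graph once loops, parallel edges and opposite edges have been removed by subdivision. We give its edges capacity one, add reverse edges of capacity zero with antisymmetric data, and take zero supplies and $f^0=0$.

## 3 Reductions to graphs without gains

This section shows that Lemma 2 fails by an exponential margin when one flow-generating cycle is present. Edges of $G'$ are called *arcs*. For vectors $L_a$ indexed by arcs, $L(Q)$ denotes their sum along a walk $Q$. We begin with a normal form, in which potentials are used as in [4].

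**Lemma 4** *For every linear reduction, there are nonnegative vectors $L_a\in\mathbb R^{E_{f^0}}$ with the following properties.*

1. *Every circuit is a positive multiple of $L(C)$ for some cycle $C$ of $G'$.*
2. *For a walk $Q$ within a strong component of $G'$, the vector $\partial L(Q)$ depends only on the two ends of $Q$.*

**Proof.** Write $c'(a)=\langle L_a,c\rangle$. The cone of circulations and the cone generated by the vectors $L(C)$ have the same dual cone. Both are finitely generated, so they are equal. This gives property 1.

For property 2, fix a walk $R$ from the end of $Q$ to its start. Then $L(Q)+L(R)$ is a circulation, so $\partial L(Q)=-\partial L(R)$.

It remains to obtain nonnegativity. For a fixed edge $e$, the arc lengths $L_a(e)$ give no negative cycle in $G'$. Adding potential differences makes them nonnegative and changes no $L(C)$, so the arguments above still apply. □

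Let $s\geq 2$ be an integer, let $\ell=6s^3$, and let $p_1,\dots,p_\ell$ be the first $\ell$ primes. Take layers $1,\dots,\ell$, where layer $i$ has the vertices $(i,0)$ and $(i,1)$. Join a source to layer $1$, each layer completely to the next, and layer $\ell$ to a sink. The edges leaving $(i,1)$ have gain $p_i$, and the other edges have gain one. Let $G_s$ be the closure of this network, with each loop subdivided into a triangle. It has $n=2\ell+6$ vertices.

Fix a linear reduction of $G_s$ of size $S$. Each $\sigma\in\{0,1\}^\ell$ selects the path through the vertices $(i,\sigma_i)$, and hence a circuit. Let $C_\sigma$ be a cycle of $G'$ that represents this circuit as in Lemma 4. We regard $C_\sigma$ as a sequence of arcs, and call a nonempty consecutive part of it, possibly the whole, a *segment*.

Let $Q$ be a segment. By nonnegativity, $L(Q)$ vanishes outside the support of the circuit. Let $h_i$ be its value on the path edge leaving layer $i$, and put $T(Q)=\{i\mid h_i>0\}$. Let $b_i$ be the sum of $\partial L(Q)$ over layer $i$. Then
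$$h_i=p_{i-1}^{\sigma_{i-1}}h_{i-1}+b_i\qquad(2\le i\le\ell).\tag{4}$$
A layer is *marked* by $Q$ if $\partial L(Q)$ is nonzero at one of its vertices. By Lemma 4, the numbers $b_i$ and the marked layers depend only on the ends of $Q$.

**Lemma 5** *If $3S^2\ell^3<2^s$, then for some $\sigma$ every segment $Q$ of $C_\sigma$ has the following properties.*

1. *If $Q$ is a single arc, then $|T(Q)|<s$.*
2. *Fewer than $s$ layers are marked.*
3. *If $T(Q)$ contains $s$ consecutive unmarked layers, then it contains all layers before them or all layers after them.*

**Proof.** Choose $\sigma$ uniformly at random. If $L_a$ is positive on edges leaving $s$ different layers, then the event $a\in C_\sigma$ prescribes $s$ bits of $\sigma$. Hence property 1 fails with probability at most $S2^{-s}$.

Similarly, a nonzero entry of $\partial L(Q)$ in layer $i$ must be at $(i,\sigma_i)$. There are at most $S^2$ pairs of ends, so property 2 fails with probability at most $S^22^{-s}$.

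If property 3 fails, there are indices $i_0<i_1\le i_2<i_3$ such that $I=\{i_1,\dots,i_2\}$ consists of $s$ unmarked layers, $h_{i_1}>0$, and $h_{i_0}=h_{i_3}=0$. Fix these indices, the ends of $Q$, and all bits of $\sigma$ outside $I$. Running (4) forward from $i_0$ determines $h_{i_1}$. Running it backward from $i_3$ determines $h_{i_2+1}$. Since the layers of $I$ are unmarked,
$$h_{i_2+1}-b_{i_2+1}=h_{i_1}\prod_{i\in I}p_i^{\sigma_i}.$$
By unique factorization, at most one choice of the bits in $I$ satisfies this equation. Thus property 3 fails with probability at most $S^2\ell^32^{-s}$. The three probabilities sum to less than one. □

**Theorem 6** *The residual graph $G_s$ has $n$ vertices, $O(n)$ edges and exactly one flow-generating cycle, and its gains are ratios of integers of magnitude $O(n\log n)$. Every linear reduction of $G_s$ has size $2^{\Omega(n^{1/3})}$.*

**Proof.** The first sentence follows from $p_\ell=O(\ell\log\ell)$. Suppose that $3S^2\ell^3<2^s$, and take $\sigma$ from Lemma 5.

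Let $J$ be an interval of layers, and let $Q$ be a segment with $|T(Q)\cap J|\ge s^2$. The unmarked layers of $J$ form at most $s$ runs. By (4), each run lies inside $T(Q)$ or is disjoint from it. More than $s(s-1)$ unmarked layers of $J$ lie in $T(Q)$, so some run inside $T(Q)$ has at least $s$ layers. By property 3,
$$T(Q)\text{ contains all layers before }J\text{ or all layers after }J.\tag{5}$$

Put $w=3s^2$, so that $\ell=2sw$. We claim, for $0\le j\le s$, that a segment $Q$ has at least $2^j$ arcs if $T(Q)$ contains the first $jw$ or the last $jw$ layers. The case $j=0$ is clear.

For $j\ge1$, let $J$ be the $j$th block of $w$ layers, counted from the end in question. Write $Q=Q_1Q_2$, where $Q_1$ is the shortest initial part with $|T(Q_1)\cap J|\ge s^2$. Property 1 gives $|T(Q_1)\cap J|<s^2+s$. Since $J\subseteq T(Q_1)\cup T(Q_2)$, we also have $|T(Q_2)\cap J|\ge s^2$.

There are at least $(j-1)w$ layers on each side of $J$. By (5) and induction, each of $Q_1$ and $Q_2$ has at least $2^{j-1}$ arcs. This proves the claim.

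Since $T(C_\sigma)$ contains all layers, we get $S\ge2^s$, contrary to the assumption. Hence $S^2\ge2^s/(3\ell^3)$, where $s=\Theta(n^{1/3})$. □

Some growth of the gains is necessary here. Suppose that the walks with at most $n$ edges have $M$ distinct gains. Those with given ends and given gain correspond to the source-sink paths of an acyclic graph whose vertices record the current vertex, the number of steps and the gain so far. The record determines the flow on each step.

For each choice of ends and gains in (1), join three such graphs in a ring and scale their costs by (1). For unit-gain closed walks at a given vertex, use a ring with one such graph. This gives a linear reduction of size $(nM)^{O(1)}$. It is polynomial for fixed $B$, since $M\le(n+1)^{B^2}$.

## 4 Upper bounds on the number of circuits

In this section the gains are fixed, and each residual cost is an affine function of $\lambda\in\mathbb R^k$. We write $\varphi_P(x,\lambda)$ accordingly. The argument combines the doubling of walks in [8, 9] with a subdivision of the parameter space common to all pairs of vertices, as for graphs without gains [3].

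**Lemma 7** *There is a set $\mathcal W$ of $n^{O(k\log^2n)}$ walks with the following property. For every walk $P$ with at most $n$ edges and every $(x,\lambda)$, some $Q\in\mathcal W$ with the same ends has $\varphi_Q(x,\lambda)\le\varphi_P(x,\lambda)$. If all gains are one, then $n^{O(k\log n)}$ walks suffice.*

**Proof.** Let $F^j_{uv}(x,\lambda)$ be the minimum of $\varphi_P(x,\lambda)$ over the $u$-$v$ walks with at most $2^j$ edges. The empty walk is allowed, and pairs with no such walk are ignored. For each $j$ we partition $\mathbb R^k$ into cells. Each cell carries, for every $(u,v)$, a list of at most $(2n)^j$ of these walks that attains $F^j_{uv}$ for all $x$ and all $\lambda$ in the cell. For $j=0$, one cell suffices.

Consider a cell at stage $j$. By monotonicity,
$$F^{j+1}_{uv}(x,\lambda)=\min_w F^j_{uw}\big(F^j_{wv}(x,\lambda),\lambda\big).$$
Hence $F^{j+1}_{uv}$ is attained among at most $n(2n)^{2j}$ concatenations of listed walks, which we call candidates.

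For fixed $\lambda$, the functions involved are increasing, concave and piecewise linear in $x$. Each composition has at most $2(2n)^j$ pieces, and it is the minimum of the corresponding lines. Thus $F^{j+1}_{uv}(\cdot,\lambda)$ has at most $(2n)^{j+1}$ pieces.

A candidate $P$ supplies no piece exactly when one of the following holds.

- Some candidate $Q$ has $\gamma(Q)=\gamma(P)$ and $c(Q)<c(P)$.
- Some candidates $Q,R$ have $\gamma(Q)<\gamma(P)<\gamma(R)$ and $c(P)\ge\theta c(Q)+(1-\theta)c(R)$, where $\theta$ is defined by $\gamma(P)=\theta\gamma(Q)+(1-\theta)\gamma(R)$.

For all pairs $(u,v)$ together, these conditions and the coincidences among lines are decided by the signs of $h=n^{O(j+1)}$ affine functions of $\lambda$. Such functions have at most $(2h+1)^k$ sign vectors. Divide the cell by sign vectors, and in each part list one candidate for each piece.

After $\lceil\log n\rceil$ stages there are $n^{O(k\log^2n)}$ cells, and we let $\mathcal W$ be the union of their lists. If all gains are one, each list has at most one walk, so $h=n^{O(1)}$ at every stage. □

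**Theorem 8** *The set of $\lambda\in\mathbb R^k$ for which no circuit is negative is defined by $n^{O(k\log^2n)}$ linear inequalities. If there is no flow-generating cycle, then $n^{O(k\log n)}$ inequalities suffice.*

**Proof.** Suppose that some circuit is negative at $\lambda$. Its unit-gain cycle, or the three parts of its bicycle with the multipliers (1), give an inconsistent system of inequalities (2) in at most two variables. By Lemma 7, this system is implied by the inequalities of the walks in $\mathcal W$ with the same ends. By Helly's theorem, at most three of the latter are already inconsistent. Conversely, if no circuit is negative, then the whole system (2) is consistent.

It is therefore enough to express the consistency of each triple from $\mathcal W$. The coefficients of $y$ do not depend on $\lambda$. By Farkas' lemma, consistency is expressed by one linear inequality in $\lambda$ for each extreme ray of the cone of nonnegative multipliers that cancel $y$. Such a ray is determined by its support, so $7|\mathcal W|^3$ inequalities suffice in all.

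For the second statement, apply Lemma 2 first. □

## 5 Lower bounds on the number of circuits

This section shows that both bounds of Theorem 8 are attained. We first work with costs that are quadratic in a variable $t$, and afterwards express $t$ and $t^2$ through two classes. A finite set of rationals has *precision* $b$ if it can be written over a common denominator using integers of absolute value at most $2^b$.

The starting point is a variant of the constructions in [2, 10] (see also [6]), arranged so that the pieces we use are tangent to one parabola.

**Lemma 9** *For every $r\ge1$, there are an acyclic graph $H$ with a source, a sink and $O(r8^r)$ edges, edge lengths $a_e+b_ez$, and a set $Z$ of $2^{r^2}$ numbers at mutual distances greater than two, with the following property. The shortest source-sink path length $h(z)$ satisfies*
$$z^2+h(z)=(z-\zeta)^2\qquad(\zeta\in Z,\ |z-\zeta|\le1).\tag{6}$$
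*The data have precision $2^{O(r)}$.*

**Proof.** Put $w=2^r$. We construct graphs $H_0,\dots,H_r$, where $H_j$ has $2^j$ layers and each layer has vertices at the positions $0,\dots,rw$. A *translate* of an edge or a path is obtained by adding one integer to all its positions, staying within this range.

We maintain a set $Z_j$ of $w^j$ numbers. For each $\zeta\in Z_j$ we maintain a path $P_\zeta$ from the first to the last layer, with positions in $[0,jw]$, such that the following hold.

(a) Every translate of an edge $e$ is an edge with the same coefficient $b_e$.

(b) Every translate of $P_\zeta$ has length $\zeta^2-2\zeta z$.

(c) At $z=\zeta$, every other path from the first to the last layer is longer.

The graph $H_0$ is a single layer, with $Z_0=\{0\}$ and an empty path.

Given $H_j$, let $\eta>0$ be small, and let $x_e$ be the position of the tail of $e$ in $H_j$. The graph $H_{j+1}$ consists of a copy of $H_j$ followed by a reversed copy. The two copies of $e$ have the lengths
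$$\tfrac12\big(a_e+b_e(z+2\eta x_e)\big)\quad\text{and}\quad\tfrac12\big(a_e+b_e(z-2\eta x_e)\big),$$
respectively. For $0\le i<w$, a link of length $\eta^2i^2-2\eta iz$ joins position $x$ at the end of the first copy to position $x+i$ at the start of the second, whenever both exist. Property (a) is preserved.

Define $P_{\zeta+\eta i}$ to be $P_\zeta$, followed by the link with step $i$, followed by the reverse of the translate of $P_\zeta$ by $i$. The coefficients $b_e$ on $P_\zeta$ sum to $-2\zeta$. By (a) and (b), each translate of the new path has length
$$(\zeta^2-2\zeta z)+2\eta i\zeta+(\eta^2i^2-2\eta iz)=(\zeta+\eta i)^2-2(\zeta+\eta i)z .$$
This proves (b). It also shows that, at $z=\zeta+\eta i$, the step $i$ is the unique best choice among paths that use translates of $P_\zeta$ in both copies. All remaining paths are longer when $\eta=0$, and they stay longer for small $\eta$. This proves (c). For small $\eta$, the numbers $\zeta+\eta i$ are distinct, and they form $Z_{j+1}$.

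Attach a source and a sink to $H_r$ by edges of length zero. By (c), there is $\rho>0$ such that the intervals $[\zeta-\rho,\zeta+\rho]$ are disjoint and $h(z)=\zeta^2-2\zeta z$ on each of them. Replacing $a_e,b_e,\zeta$ by $a_e/\rho^2,\ b_e/\rho,\ \zeta/\rho$ gives (6).

Suppose that the data of $H_j$ have precision $b\ge r$. The gaps in (c) and in $Z_j$ are at least $2^{-2b}$, whereas the perturbation changes the relevant quantities by at most $\eta2^{O(b)}$. So a power of two $\eta=2^{-O(b)}$ suffices, and the new data have precision $O(b)$. The same estimate applies to $\rho$. □

We now bring in the gains. For an acyclic network with a source, a sink, fixed gains and costs $q_e(t)$, let $F(x,t)$ be the minimum of $\varphi_P(x,t)$ over the source-sink paths.

We call the underlying graph *$N$-parabolic* if, for every $0<\delta\le1$, one can choose

- positive gains,
- polynomials $q_e$ of degree at most two, with nonnegative coefficients of $t^2$, and
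- a set $X$ of $N$ numbers at mutual distances greater than two,

such that
$$|F(x,t^*+\beta)-x-\beta^2|\le\delta\qquad(t^*\in X,\ |x|\le1,\ |\beta|\le1).\tag{7}$$
A single edge is $1$-parabolic, with gain one and cost $t^2$.

The next lemma is the main step. With gains close to one, $H$ responds to its input $x$ as it would to its parameter, a device also used in [5]. We feed it an input that runs through nearly the same range near every point of $X$. A single copy of $H$ then splits each of the $N$ parabolas into $|Z|$ new ones.

**Lemma 10** *If $D$ is $N$-parabolic, then the series connection of $D$, $H$ and a second copy of $D$ is $N|Z|$-parabolic.*

**Proof.** Let $A\ge10$ be an integer that bounds the number of vertices of $H$, all $|a_e|$ and $|b_e|$, and all $|\zeta|+1$ with $\zeta\in Z$. Given $\delta$, put $\varepsilon=\delta A^{-7}$. Choose data on $D$ that satisfy (7) with $\varepsilon^3$ in place of $\delta$.

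Use the costs $q_e(t-\frac12)$ on the first copy of $D$ and $q_e(t+\frac12)$ on the last copy. Give an edge $e$ of $H$ the gain $1+2\varepsilon b_e>0$ and the constant cost $2\varepsilon^2a_e-\varepsilon b_e/2$. We evaluate the function $F'$ of the whole network, from the sink backward, at
$$x=2\varepsilon^2y,\qquad t=t^*+\varepsilon z\qquad(t^*\in X,\ |y|\le1,\ |z|\le A).$$

By (7) with $\beta=\varepsilon z+\frac12$, the last copy returns
$$\tfrac14+\varepsilon z+\varepsilon^2Y_0,\qquad\text{where }|Y_0-2y-z^2|\le\varepsilon .$$

An edge $e$ of $H$ maps a number $\frac14+\varepsilon z+\varepsilon^2Y$ to a number of the same form, with $Y$ replaced by
$$Y+2(a_e+b_ez)+2\varepsilon b_eY .$$
As long as $|Y|\le A^4$, the last term is at most $2\varepsilon A^5$ in absolute value, and $Y$ changes by at most $3A^2$. Since $|Y_0|\le A^2+3$ and a path has fewer than $A$ edges, the bound $|Y|\le A^4$ holds along every path. Taking the minimum over paths, we find that $H$ returns
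$$\tfrac14+\varepsilon z+\varepsilon^2Y_1,\qquad\text{where }|Y_1-Y_0-2h(z)|\le2\varepsilon A^6 .$$

This number lies in $[-1,1]$. By (7), the first copy adds $(\varepsilon z-\frac12)^2$ to it, with an error of at most $\varepsilon^3$. The terms $\pm\varepsilon z$ cancel, and we obtain
$$\left|\frac{F'(2\varepsilon^2y,\,t^*+\varepsilon z)-\frac12}{2\varepsilon^2}-y-\big(z^2+h(z)\big)\right|\le\varepsilon(1+A^6)\le\delta .$$

Subtract $\frac12$ from the costs of the edges leaving the source, and then replace every cost $q(t)$ by $q(\varepsilon t)/(2\varepsilon^2)$. By (6), the new network satisfies (7) at the $N|Z|$ points $t^*/\varepsilon+\zeta$. Their mutual distances exceed two, because those in $Z$ do and $2/\varepsilon-2A>2$. □

Start from one edge and apply Lemma 10 a total of $r$ times. The result is a $2^{r^3}$-parabolic graph $D_r$ with $O(r16^r)$ edges.

We can also bound its precision. We have $\log A=2^{O(r)}$, and accuracy $\delta$ at one level requires accuracy $(\delta A^{-7})^3$ at the level below. If $1/\delta$ is an integer, each level turns precision $b$ into $O(b+\log(1/\varepsilon))$. Hence the data of $D_r$ have precision $2^{O(r)}\log(2/\delta)$.

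The next lemma converts quadratic costs into an instance of wMIGCF.

**Lemma 11** *Consider a network in which each cost is a quadratic polynomial in one of the variables $t_1,\dots,t_p$, with positive leading coefficient. Let $U\subset\mathbb R^p$ be a finite set with mutual Euclidean distances greater than one. Suppose that there is a negative circuit at each point of $U$, and none at any point at distance $\frac12$ from a point of $U$. Then subdividing every edge into three, with its total gain unchanged, yields an instance with $2p$ classes and $\nu\ge|U|$.*

**Proof.** For a large number $K$, put $\lambda_{2i-1}(t)=(t_i+K)^2$ and $\lambda_{2i}(t)=(t_i-K)^2$. An edge cost can be written as
$$q_0+q_1t_i+q_2t_i^2=(q_0-q_2K^2)+\alpha\lambda_{2i-1}(t)+\alpha'\lambda_{2i}(t),$$
where $\alpha=q_2/2+q_1/(4K)$ and $\alpha'=q_2/2-q_1/(4K)$. Choose $K$ so that $\alpha,\alpha'>0$ for all edges. After multiplying all costs by a positive constant, we may assume that $\alpha>1$ for all edges.

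Replace the edge, of gain $\gamma$, by a path with the following data. The last column shows the flow when one unit enters the path.

| Edge | Class | Cost | Gain | Flow |
|---|---|---|---|---|
| first | $2i-1$ | $q_0-q_2K^2$ | $\alpha-1$ | $1$ |
| second | $2i-1$ | $0$ | $\alpha'/(\alpha-1)$ | $\alpha-1$ |
| third | $2i$ | $0$ | $\gamma/\alpha'$ | $\alpha'$ |

Make the result a residual graph as in Section 2, placing the reverse edges in any class. When $\lambda_j(t)$ is added to the costs in each class $j$, every such path has the gain and cost of the edge it replaces. Thus $\lambda(t)\in\Lambda$ if and only if the given network has no negative circuit at $t$.

By Lemma 3, $\Lambda$ is defined by $\lambda\ge0$ and $\nu$ circuit inequalities. For each $t\in U$, the vector $\lambda(t)\ge 0$ violates one of the circuit inequalities. The left side of such an inequality is a convex function of $t$. If it were negative at two points of $U$, it would be negative on the segment between them, which contains a point at distance $\frac12$ from one of them. This is impossible, so $\nu\ge|U|$. □

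**Theorem 12** *Let $n$ be sufficiently large and $2\le k\le\sqrt n$. Consider instances with at most $n$ vertices and $k$ classes.*

1. *The largest value of $\nu$ is $n^{\Theta(k\log^2n)}$. The lower bound holds with exactly one flow-generating cycle in the residual graph.*
2. *If the residual graph has no flow-generating cycle, the largest value of $\nu$ is $n^{\Theta(k\log n)}$.*

*Both lower bounds hold with $O(n)$ edges and $\log B=n^{O(1)}$.*

**Proof.** The upper bounds follow from Lemma 3 and Theorem 8. For the lower bounds, put $p=\lfloor k/2\rfloor$. If $k$ is odd, the last class is used only for reverse edges.

For part 1, connect $p$ copies of $D_r$ in series, with $\delta=1/(32p)$ and with the variable $t_i$ in copy $i$. Let $U=X^p$. For $t^*\in U$ and $\|\beta\|\le\frac12$, apply (7) to the copies in turn, starting at the sink with $x=0$. All intermediate values lie in $[-1,1]$. Hence the least path cost at $t^*+\beta$ is within $\frac1{32}$ of $\|\beta\|^2$.

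Take the closure, with cost $-\frac18$ on the source loop and cost zero on the sink loop. The least cost of a circuit $g_P$ is at most $-\frac3{32}$ when $\beta=0$, and at least $\frac3{32}$ when $\|\beta\|=\frac12$.

Add $\kappa t_i^2$ to each cost in copy $i$, and $\kappa t_1^2$ to each loop. For small $\kappa>0$ these signs are unchanged, and all leading coefficients become positive. Lemma 11 gives an instance with $O(pr16^r)$ vertices and edges and with $\nu\ge2^{pr^3}$. Since $p\le\sqrt n$, we can take $r=\lfloor(\log n)/10\rfloor$.

The data before this perturbation have precision $n^{O(1)}$. The entries of each $g_P$ and the relevant values of $|t_i|$ are at most $2^{n^{O(1)}}$. Therefore $\kappa$, $K$ and the scaling constant in Lemma 11 can be chosen with $n^{O(1)}$ bits.

For part 2, connect $p$ copies of $H$ in series, with unit gains and with $z=t_i$ in copy $i$. After copy $i$, insert an edge of cost $t_i^2$. Add a return edge of cost $-\frac18$ from the sink to the source. These extra edges also have gain one.

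For $t^*\in Z^p$ and $\|\beta\|\le\frac12$, equation (6) shows that the least cycle cost at $t^*+\beta$ is $\|\beta\|^2-\frac18$. The same perturbation and Lemma 11 give $\nu\ge2^{pr^2}$, and every cycle still has gain one. □

The case $k=2$ has a consequence for the unweighted problem.

**Corollary 13** *Let the costs be $c+\theta c^1$, where $c$ and $c^1$ are antisymmetric and $\theta\in\mathbb R$. As a function of $\theta$, the optimal value of MIGCF has $n^{\Theta(\log^2n)}$ linear pieces in the worst case. Without flow-generating cycles, the worst case is $n^{\Theta(\log n)}$. Both lower bounds hold with $c^1\in\{0,1\}$ on the residual edges.*

**Proof.** By Theorem 1, the epigraph consists of the pairs $(\theta,\lambda_1)$ with $\lambda_1\ge0$ for which the residual costs $c+\theta c^1+\lambda_1$ give no negative circuit. Theorem 8 gives the upper bounds.

For the lower bounds, take an instance of Theorem 12 with $k=2$. On the residual edges, let $c^1$ be zero in $E_1$ and one in $E_2$. This extends antisymmetrically, since no two residual edges are opposite. In the coordinates $\lambda_1$ and $\lambda_2=\lambda_1+\theta$, the part of the epigraph with $\lambda_2\ge0$ is $\Lambda$. By Lemma 3, the epigraph has at least $\nu$ facets. □

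Finally, we return to the elimination of gains. Theorem 6 concerns a graph $G'$ that serves all cost vectors. Polynomial size remains impossible if $G'$ is tailored to one cost vector and only two weights may vary.

**Corollary 14** *Fix the instance of Theorem 12(1) with $k=2$. Let $G'$ be a graph without gains, with fixed costs $c'$ and with weights $\omega'$ that are linear in $(\omega_1,\omega_2)$ and positive when $\omega_1,\omega_2>0$. Suppose that, for all $\omega_1,\omega_2>0$,*
$$\mathrm{val}(\omega)=\max\big(\{0\}\cup\{-c'(C)/\omega'(C)\mid C\text{ is a cycle of }G'\}\big).$$
*Then $G'$ has size $2^{\Omega(\log^{3/2}n)}$.*

**Proof.** A positive vector $\omega$ lies in $\Lambda$ exactly when $\mathrm{val}(\omega)\le1$, that is, when $c'+\omega'$ gives no negative cycle. By taking limits from above, the latter condition describes $\Lambda$ on all of $\mathbb R^2_+$.

Let $S$ be the size of $G'$, and subdivide its arcs to remove loops and multiple arcs. Theorem 8 and Lemma 3 give $\nu\le S^{O(\log S)}$. Since $\nu=2^{\Omega(\log^3n)}$, the claim follows. □

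## References

[1] R. K. Ahuja, J. B. Orlin, Combinatorial algorithms for inverse network flow problems, Networks 40 (2002) 181–187.

[2] P. J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[3] S. Chillara, K. Gajjar, N. Raja, Shortest paths with linear edge weights, preprint. (Cited from memory; no proof here depends on it.)

[4] S. Fiorini, K. Pashkovich, Uncapacitated flow-based extended formulations, Math. Program. 153 (2015) 117–131.

[5] L. Foschini, J. Hershberger, S. Suri, On the complexity of time-dependent shortest paths, Algorithmica 68 (2014) 1075–1097.

[6] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, Proceedings of the 60th IEEE Symposium on Foundations of Computer Science (2019); arXiv:1811.05115.

[7] M. Gondran, M. Minoux, Graphs and Algorithms, Wiley, New York, 1984.

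[8] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[9] G. S. Lueker, N. Megiddo, V. Ramachandran, Linear programming with two variables per inequality in poly-log time, SIAM J. Comput. 19 (1990) 1000–1010.

[10] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, J. Comput. System Sci. 63 (2001) 253–267.

[11] Y. Nishida, An algorithm for linear parametric minimum cycle mean problem, arXiv:2609.29234, 2026.

[12] J. Ohta, M. Shigeno, A note on minimax inverse generalized minimum cost flow problems, No. 976, Institute of Policy and Planning Sciences, University of Tsukuba, 2002.
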